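# THE NUMBER OF ε-MOST-ACTIVE LOCAL MAXIMIZERS OF A SINGULAR VALUE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive quadratic programming method of Polak and Tits uses one constraint for each local maximizer within ε of the maximum. We count these maximizers for the squared largest singular value of a real linear system with $n\ge3$ states and no imaginary poles, on a compact frequency interval. With $m$ inputs, the largest possible number of interior peaks is of order $mn$, and for three states it is exactly $m+1$. So for $\varepsilon=\infty$ there is no bound in terms of $n$. When ε is a fraction $\theta<1$ of the range of the function, there is such a bound: the worst case over all numbers of inputs and outputs lies between $c\log\frac{2}{1-\theta}$ and $C_n\log\frac{2}{1-\theta}$. The proof gives no value for $C_n$. An explicit bound, quadratic in $n$, is obtained for peaks separated by dips of a prescribed relative depth.

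**Keywords:** semi-infinite optimization, control system design, singular value inequalities, local maximizers.

## 1. Introduction.

Frequency-domain specifications lead to inequalities $\phi(x,\omega)\le0$ which must hold on a whole interval Ω. A standard example is a bound on the largest singular value of a transfer matrix [2,3]. The algorithm of Polak and Tits [1] replaces such an inequality by one linearized constraint for each ε-most-active local maximizer of $\phi(x,\cdot)$. They assume that the local maximizers are finite in number and expect the quadratic programs to be small as a rule. They also suggest $\varepsilon=\infty$ when a large ε is wanted. We ask how many constraints a system with $n$ states can produce, and how the answer depends on ε.

The frequencies at which a singular value takes a given value are eigenvalues of a Hamiltonian matrix of size $2n$ [4]. This bounds the number of *global* maximizers in terms of $n$, but does not limit peaks of different heights. Stationary points lie on an algebraic curve [5,6], which gives bounds that grow with the number of inputs and outputs. Smoothness at a peak is studied in [7,8]. Bamieh [9] shows that peaks need not lie near lightly damped poles, using systems of high order. We know of no earlier sharp count of the peaks of a multivariable system, and of no bound independent of its number of channels.

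In section 3 we show that a system with three states and $m$ inputs can have $m+1$ peaks, and no more. For $n\ge3$ states, the maximum is of order $mn$. In section 4 we show that the dependence on $m$ disappears when ε is a fraction $\theta<1$ of the range of $\phi(x,\cdot)$. For fixed $n\ge3$, the worst case then grows exactly like $\log\frac2{1-\theta}$. The constant in the upper bound comes from a compactness argument. Section 5 gives an explicit bound for the peaks that can be resolved at a given precision.

## 2. Problem Definition and Preliminaries.

By a *system of order $n$* we mean
$$G(s)=C(sI-A)^{-1}B+D,$$
where the matrices are real and $A$ is $n\times n$ with no eigenvalue on the imaginary axis. There are $m$ inputs and any number of outputs. Let $\Omega\subset[0,\infty)$ be a compact interval, and let
$$H(\omega)=G(i\omega)^*G(i\omega),\qquad \lambda(\omega)=\lambda_{\max}(H(\omega))=\|G(i\omega)\|^2 .$$
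We write $\underline\lambda$ and $\bar\lambda$ for the minimum and maximum of λ on Ω, and assume that the range $R=\bar\lambda-\underline\lambda$ is positive. A *peak* is a local maximizer ω in the interior of Ω whose *height* $\lambda(\omega)$ exceeds $\underline\lambda$.

Let $k_\varepsilon$ be the number of local maximizers of λ on Ω with $\lambda(\omega)\ge\bar\lambda-\varepsilon$. If $G$ depends on a design vector $x$ and $\phi=\lambda-1$, then $k_\varepsilon$ is an upper bound for the cardinality $k_\varepsilon(x)$ of [1]. The two are equal when this constraint is active at a feasible point, or is the most violated one. We study two quantities.

- $P(n,m)$ is the largest number of peaks, over all Ω and all systems of order $n$ with $m$ inputs.
- $K_n(\theta)$, for $0\le\theta\le1$, is the supremum of $k_{\theta R}$ over all Ω and all systems of order $n$, with any numbers of inputs and outputs.

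By Rellich's theorem [10], the eigenvalues of $H(\omega)$ can be labelled so as to be real analytic in ω. We call these functions the *branches*.

**Lemma 2.1.** (i) There is a real polynomial $F(u,y)$, of degree at most $n$ in $u$ and of degree $m$ in $y$, such that
$$F(\omega^2,y)=|\det(i\omega I-A)|^2\det(yI-H(\omega)).\tag{2.1}$$

(ii) If $y>\underline\lambda$, then $F(\cdot,y)\not\equiv0$.

(iii) At a peak ω, every branch with value $\lambda(\omega)$ is nonconstant and has a local maximum. Hence ω is a strict local maximizer, $\omega^2$ is a root of $F(\cdot,\lambda(\omega))$ of even multiplicity, and at most $n/2$ peaks have the same height.

*Proof.* The matrix $G(-s)^TG(s)$ has a realization $(\mathcal A,\mathcal B,\mathcal C,D^TD)$ in which $\mathcal A$ is block triangular with diagonal blocks $A$ and $-A^T$. Up to sign, the right side of (2.1) is
$$\det\begin{pmatrix}i\omega I-\mathcal A&\mathcal B\\ \mathcal C&yI-D^TD\end{pmatrix},$$
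a polynomial of degree at most $2n$ in ω. It is real, and it is even in ω because $H(-\omega)=\overline{H(\omega)}$. This proves (i). For (ii), evaluate (2.1) at a minimizer of λ. For (iii), note that every branch lies below λ, so a constant branch is at most $\underline\lambda$. □

**Lemma 2.2.** There is a subspace $W\subset\mathbb R^m$ of dimension $w\le2n$ such that, relative to $W\oplus W^\perp$,
$$H(\omega)=\begin{pmatrix}H_{11}(\omega)&H_{21}^T\\H_{21}&H_{22}\end{pmatrix},$$
where $H_{21}$ and $H_{22}$ are real and constant, and $H_{22}\le\underline\lambda I$.

*Proof.* Take $W=\operatorname{ran}B^T+\operatorname{ran}D^TC$. The Hermitian matrix $H(\omega)-D^TD$ has its range in the complexification of $W$, so it vanishes on $W^\perp$. Finally, $H_{22}\le\lambda(\omega)I$ for every ω. □

## 3. The Number of All Peaks.

**Theorem 3.1.** Let $m\ge1$.

(i) $P(n,m)\le m(n-\frac12)$ for all $n\geq1$, and $P(n,m)\le1$ for $n\le2$.

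(ii) $P(n,m)\ge(m+1)\lfloor (n-1)/2\rfloor$ for $n\ge3$.

(iii) $P(3,m)=m+1$.

In particular, $K_n(1)=\infty$ for $n\ge3$. □

We first prove two lemmas. The first is a construction in which each input creates new peaks on a smaller scale. Gluing curves that live on separate scales is the idea of Viro's patchworking [11], although we use none of its results.

**Lemma 3.1.** For each $r\ge1$ there are $\kappa\in(0,1)$ and $c_0>0$ with the following property. For every $m\geq1$ there is a stable system of order $2r+1$, with $m$ inputs and $m$ outputs, for which λ is real analytic on $\Omega=[0,1]$ and has at least $(m+1)r$ peaks. At least $(m-1)r$ of them satisfy
$$\lambda(\omega)-\underline\lambda\ge c_0\kappa^{2m}R .\tag{3.1}$$

*Proof.*

*Step 1. Two scalar profiles.* Fix $0<s_0<a_1<\dots<a_r<s_*<1$. For $d>0$ let
$$p(s)=s\prod_{k=1}^r\big((s-a_k)^2+d^2\big),\qquad h(s)=-\frac{p(s-1)}{p(s)},$$
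$$\tilde h(s)=\frac{1-s}{s}-\sum_{k=1}^r\frac{d^{3/2}(s-a_k)}{(s-a_k)^2+d^2}.$$
Let $d\to0$. Then $h(a_k)\to\infty$, while $h$ stays bounded at any other fixed point of $(0,1)$. The sum in $\tilde h$ is at most $r\sqrt d/2$ in modulus. The derivative $\tilde h'$ becomes positive at $a_k\pm2d$, negative at $a_k$, and negative at any other fixed point of $(0,1)$. We can therefore fix $d$ so that:

- $h$ and $\tilde h$ are positive on $(0,s_*]$, and $\tilde h<0$ on $(-\infty,0)$;
- $h$ has at least $r$, and $\tilde h$ at least $2r$, strict local maxima in $(s_0,s_*)$.

Both $1+h$ and $1+\tilde h$ are strictly proper. Their poles are simple and lie among the zeros of $p$, and their residues at $0$ are positive.

*Step 2. A rank-one shift.* Let $E$ be the real space, of dimension $2r+1$, of functions $v$ on the zeros of $p$ with $v(\bar z)=\overline{v(z)}$. It carries the nondegenerate real symmetric form
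$$[v,v']=\sum_{p(z)=0}\frac{v(z)v'(z)}{p'(z)}.$$
Multiplication by $z$ is an operator $T$ which is self-adjoint for this form. Write $\Pi_v$ for the operator $v'\mapsto[v,v']v$. Since $p'(0)>0$, taking square roots of residues gives $v,\tilde v\in E$ with
$$[v,(s-T)^{-1}v]=1+h(s),\qquad[\tilde v,(s-T)^{-1}\tilde v]=1+\tilde h(s).$$
For any scalar ρ,
$$\det(s-T-\rho\Pi_v)=p(s)\big(1-\rho-\rho h(s)\big),\tag{3.2}$$
and the same holds for $\tilde v,\tilde h$.

Taking $\rho=1$, we see that the self-adjoint operators $T+\Pi_v$ and $T+1$ have the same simple eigenvalues, exactly one of which is real. Each has an orthogonal basis of nonisotropic eigenvectors over $\mathbb C$. The nonreal eigenvectors can be taken in conjugate pairs with square 1, and each pair spans a real plane of signature $(1,1)$. The sign of the square of the real eigenvector is thus fixed by the signature of $E$. Matching the two bases gives a real isometry $S$ of the form with $T+\Pi_v=S(T+1)S^{-1}$.

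Put $v_j=S^{j-1}v$ for $j<m$, and $v_m=S^{m-1}\tilde v$. By induction,
$$T+\sum_{i\le j}\Pi_{v_i}=S^j(T+j)S^{-j},\qquad0\le j<m.\tag{3.3}$$

*Step 3. A symmetric matrix function.* For $1\le i,j\le m$ define
$$Z_{ij}(t)=\delta_{ij}-[v_i,(t-T)^{-1}v_j],\qquad M_{ij}(t)=-\kappa^{i+j}Z_{ij}(t).$$
The matrix $M$ is real, symmetric and proper. Its McMillan degree is at most $2r+1$, and it has no real pole other than $0$. Let $t_*=m-1+s_*$ and $J=[s_0,t_*]$.

By (3.2), (3.3) and the identity $\det(I-XY)=\det(I-YX)$, the leading principal minor of $Z(t)$ of order $j<m$ is $p(t-j)/p(t)$. In the same way,
$$\det Z(t)=-(p\tilde h)(t-m+1)/p(t).$$
The polynomial $p\tilde h$ is positive on $(-\infty,s_*]$, so $\det Z<0$ on $J$. At $t_*$ the other leading minors are positive. Hence $Z$ has exactly one negative eigenvalue at $t_*$, and therefore throughout $J$. It follows that $M(t)$ has exactly one positive eigenvalue $\mu(t)$, which is simple and analytic on $J$.

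*Step 4. Separation of scales.* For $y>0$ and $t\in J$, the same determinant identity shows that $\det(yI-M(t))$ is a positive multiple of
$$\det\Big(t-T-\sum_i\rho_i\Pi_{v_i}\Big),\qquad\rho_i=\frac{\kappa^{2i}}{y+\kappa^{2i}}.\tag{3.4}$$
Set $t=j-1+s$ and $y=\kappa^{2j}\eta$, with $s\in[s_0,s_*]$ and η in a compact subset of $(0,\infty)$. By (3.3), conjugation by $S^{1-j}$ turns the operator in (3.4) into
$$s-T-\frac{\Pi_{S^{1-j}v_j}}{1+\eta}-\sum_{i>j}\rho_i\Pi_{S^{1-j}v_i}+\sum_{i<j}(1-\rho_i)\Pi_{S^{1-j}v_i}.$$
Fix a norm on $E$ and let $\gamma=\max(\|S\|,\|S^{-1}\|)$. Then $\|S^{1-j}v_i\|=O(\gamma^{|i-j|})$, and the coefficients in the two sums are $O(\kappa^{2|i-j|})$. So the sums are $O(\kappa^2)$, uniformly in $j$ and $m$.

Write $h_j=h$ for $j<m$ and $h_m=\tilde h$. By (3.2), the determinant (3.4) equals
$$p(s)\frac{\eta-h_j(s)}{1+\eta}+O(\kappa^2).$$
This changes sign near $\eta=h_j(s)$. Consequently
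$$\kappa^{-2j}\mu(j-1+s)\to h_j(s)\quad\text{as }\kappa\to0,\tag{3.5}$$
uniformly in $s$, $j$ and $m$.

Call $j-1+[s_0,s_*]$ the $j$th block. By (3.5), there are $c_1,c_2>0$ such that the following holds for all small κ, independently of $m$. The function μ has at least $r$ local maxima inside each of the first $m-1$ blocks and at least $2r$ inside the last. On the $j$th block, $c_1\kappa^{2j}\le\mu\le c_2\kappa^{2j}$.

Fix such a κ with $\kappa\gamma\le\frac12$ and $c_2\kappa^2\le c_1/2$. The maxima in the first $m-1$ blocks then exceed $\min_J\mu$ by at least $c_1\kappa^{2m}/2$. The resolvent $(t-T)^{-1}$ is bounded for $t\ge s_0$, so the entries of $M$ are $O(2^{-i-j})$ on $J$. Thus $0<\mu\le c_3$ on $J$, with $c_3$ independent of $m$.

*Step 5. Realization.* Let
$$\tau(u)=\frac{s_0}2+\frac{t_*-s_0/2}{1+cu},$$
where $c>0$ is chosen so that $\tau(1)=s_0$. Then τ maps $[0,1]$ onto $J$ and $[0,\infty]$ onto $[s_0/2,t_*]$. For large σ, consider
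$$\Phi(s)=\sigma I+M(\tau(-s^2)).$$
This real rational matrix satisfies $\Phi(-s)^T=\Phi(s)$, and it is bounded and uniformly positive definite on the imaginary axis. By the spectral factorization theorem [12,13], any such matrix equals $G(-s)^TG(s)$, where $G$ is real, square, proper and stable, and has half the McMillan degree of Φ.

Here $\deg\Phi\le2(2r+1)$. Adding decoupled stable states if necessary, we obtain a system of order $2r+1$ with $\lambda(\omega)=\sigma+\mu(\tau(\omega^2))$. It has the stated properties, with $c_0=c_1/(2c_3)$. □

**Lemma 3.2.** A system of order 3 with $m$ inputs has at most $m+1$ peaks.

*Proof.* Regard λ as a function of $u=\omega^2$, with peaks $u_1<\dots<u_k$, $k\ge2$. By Lemma 2.1 their heights $y_j$ are distinct, and no level above $\underline\lambda$ is attained four times.

The heights are monotone in $j$. Indeed, suppose that the middle one of three consecutive peaks is the lowest. Then a level just below it is attained four times. If it is the highest, the same is true of a level just below the second highest. Replacing $u$ by $-u$ if necessary, we assume $y_1>\dots>y_k$.

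Choose $u_*>u_k$ in the interval so that $\lambda<y_k$ on $(u_k,u_*]$. Put $t=1/(u_*-u)$ and
$$t^3F(u_*-1/t,y)=b_0t^3+b_1t^2+b_2t+b_3 .\tag{3.6}$$
The $b_i$ are polynomials in $y$ of degree at most $m$, and $b_0=F(u_*,y)>0$ for $y\ge y_k$. In terms of the roots $t_i$ of (3.6),
$$Q(y):=b_1^2-3b_0b_2=\tfrac12b_0^2\sum_{i<l}(t_i-t_l)^2.$$
At $y=y_j$ there is a real double root and a different real simple root, by Lemma 2.1(iii). Hence $Q(y_j)>0$.

Fix $j<k$. There is no peak between $u_j$ and $u_{j+1}$. So λ decreases strictly from $u_j$ to its first minimizer on $[u_j,u_{j+1}]$, where it is below $y_{j+1}$. From there up to $u_*$ it does not exceed $y_{j+1}$. The decreasing arc defines a continuous root $t(y)$ of (3.6) for $y_{j+1}\le y\le y_j$. For $y>y_{j+1}$ it is the largest real root, since $\lambda<y$ between the arc and $u_*$.

At $y_j$, the root $t(y)$ lies above the mean $-b_1/(3b_0)$ of the three roots. At $y_{j+1}$ it is the simple root and lies below the double root, hence below the mean. At some intermediate $y$ it therefore equals the mean, and the roots are $t(y)$ and $t(y)\pm e$ with $e^2$ real. Since $t(y)$ is the largest real root, $e^2\le0$. Thus $Q(y)=3b_0^2e^2\le0$.

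So $Q$ has at least two zeros, counted with multiplicity, in each of the $k-1$ intervals $(y_{j+1},y_j)$. Since $\deg Q\le2m$, we get $k\le m+1$. □

*Proof of Theorem 3.1.* Part (ii) follows from Lemma 3.1, with one decoupled state added when $n$ is even. Part (iii) follows from (ii) and Lemma 3.2.

The first bound in (i) is a routine count on the curve $F=0$. Each nonconstant branch lies on an irreducible component of some bidegree $(n_l,m_l)$, with $1\le n_l\le n$ and $\sum m_l\le m$. The normalization of that component has genus $g_l\le(n_l-1)(m_l-1)$, and $y$ has degree $n_l$ on it. By the Riemann–Hurwitz formula, $y$ has at most
$$2g_l-2+2n_l\le2m_l(n-1)$$
critical points there. Hence the distinct nonconstant branches have altogether at most $2m(n-1)$ stationary points in the interior of Ω. A branch with $j$ stationary points has at most $(j+1)/2$ local maxima. By Lemma 2.1(iii), there are at most $m(n-1)+m/2$ peaks.

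Finally, if there are two peaks, a level just below the lower one is attained three times. This forces $n\ge3$. □

**Computational Considerations.**

In these examples λ is analytic on Ω, so the large count is not due to any lack of smoothness. It does require a feedthrough term. If $D=0$, the inputs can be restricted to $\operatorname{ran}B^T$, and Theorem 3.1(i) applies with $m\le n$.

## 4. A Bound Independent of the Number of Inputs.

The peaks constructed above accumulate at the bottom of the range of λ. We now show that, for fixed $n$, they can accumulate nowhere else, and only at a geometric rate.

**Theorem 4.1.** There is an absolute constant $c>0$, and for each $n\ge3$ a finite constant $C_n$, such that
$$c\log_2\frac2{1-\theta}\le K_n(\theta)\le C_n\log_2\frac2{1-\theta},\qquad0\le\theta<1.\qquad\square$$

The upper bound amounts to a uniform bound on the number of peaks in a *band*
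$$b\le\lambda(\omega)-\underline\lambda\le2b,\qquad b>0.\tag{4.1}$$
Replacing $H$ by $(H-\underline\lambda I)/b$, we may assume that $\underline\lambda=0$ and $b=1$. The conclusions of Lemmas 2.1 and 2.2 are unaffected. Put $N=2n$ and
$$f(\omega,y)=F(\omega^2,y)/\det(yI-H_{22}).$$
This is a polynomial in ω of degree at most $N$, with coefficients holomorphic for $\operatorname{Re}y>0$.

We need three lemmas. The first shows that on small scales $f$ resembles a polynomial whose degree does not depend on $m$. The second restricts the Newton polygon of that polynomial at a peak. The third is an elementary selection principle, of a kind familiar in Ramsey theory [14].

**Lemma 4.1.** Let $f_\nu$ come from a sequence of systems of order $n$, normalized as above. Let $\omega_\nu\in\mathbb R$ and $y_\nu\in[1,2]$. Let $\alpha_\nu,\beta_\nu$ be nonzero reals with $\beta_\nu\to0$. Then there are $c_\nu>0$ such that, along a subsequence,
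$$g_\nu(s,z)=c_\nu f_\nu(\omega_\nu+\alpha_\nu s,\;y_\nu+\beta_\nu z)$$
converges locally uniformly on $\mathbb C^2$ to a nonzero polynomial $g$ of degree at most $N$ in each variable.

*Proof.* Fix a system and a real ω. Let $\ell_1\ge\dots\ge\ell_m$ be the eigenvalues of $H(\omega)$, and let $\mu_1\ge\dots\ge\mu_{m-w}$ be those of $H_{22}$. Then $f(\omega,y)$ is a positive constant times $U(y)\prod_{j\le w}(y-\ell_j)$, where
$$U(y)=\prod_{j=1}^{m-w}\frac{y-\ell_{j+w}}{y-\mu_j},\qquad\frac{U'(y)}{U(y)}=-\sum_{j=1}^{m-w}\int_{\ell_{j+w}}^{\mu_j}\frac{d\xi}{(y-\xi)^2}.$$
By Cauchy interlacing, $\ell_{j+w}\le\mu_j\le\ell_j$. Also $\mu_j\le0$. The open intervals of integration therefore lie in $(-\infty,0]$ and cover no point more than $w$ times. Hence $|U'/U|\le2N$ for $\operatorname{Re}y\ge\frac12$.

For each $s\in\{0,1,\dots,N\}$, it follows that $f_\nu(\omega_\nu+\alpha_\nu s,y_\nu+\beta_\nu z)$ is a nonzero polynomial in $z$ of degree at most $N$, times a function that tends to 1 locally uniformly. Choose $c_\nu$ so that the largest coefficient of these $N+1$ polynomials has modulus 1. Pass to a subsequence on which all the coefficients converge. Lagrange interpolation in $s$ completes the proof. □

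The *support* of $g$ is the set of pairs $(i,j)$ for which $s^iz^j$ has a nonzero coefficient.

**Lemma 4.2.** Suppose in addition that $\omega_\nu+\alpha_\nu$ is a peak of height $y_\nu+\beta_\nu$ for each ν. Then the support of $g$ contains three noncollinear points, or two points on a line parallel to a coordinate axis.

*Proof.* Since $g(1,1)=0$, the support has at least two points. If the assertion fails, it lies on a line with primitive direction $(a,a')$, where $aa'\ne0$. Then $g$ is a monomial times a nonzero polynomial in $s^az^{a'}$. Near $(1,1)$ its zero set is therefore the graph of $s=\psi(z):=z^{-a'/a}$.

Choose closed discs $\Delta$ and $\Delta'$ centred at 1 so that this describes all zeros of $g$ in $\Delta\times\Delta'$, and so that $\psi(\Delta')\subset\operatorname{int}\Delta$. For large ν, $g_\nu$ has no zero on $\partial\Delta\times\Delta'$. Since $H$ is Hermitian, $g_\nu$ has no zero with $s$ real and $z$ nonreal. Hence the numbers $n_+$ and $n_-$ of zeros of $g_\nu(\cdot,z)$ in the upper and lower halves of Δ are constant for $z\in\Delta'$, $\operatorname{Im}z>0$. Fix one such $z$ with $\psi(z)$ nonreal. Uniform convergence shows that $n_+n_-=0$ for large ν.

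On the other hand, by Lemma 2.1(iii), $g_\nu$ vanishes on a curve
$$z=\zeta(s)=1+\gamma(s-1)^k+\cdots,$$
with $k\geq2$ even and γ real and nonzero. Choose $e\in\mathbb C$ with $\gamma e^k=i$; this $e$ is not real. For small $\rho>0$, the points $s=1\pm\rho e$ lie in opposite halves of Δ. At both of them, $\zeta(s)\in\Delta'$ and $\operatorname{Im}\zeta(s)>0$. So $n_+$ and $n_-$ are both positive, a contradiction. □

**Lemma 4.3.** Let $L\ge1$ and $\nu\ge2$ be integers. Every finite set of at least $2(2\nu)^L$ real numbers contains distinct points $x_0,\dots,x_L$ with $|x_l-x_0|\ge\nu|x_{l+1}-x_0|$ for $1\le l<L$.

*Proof.* Call the set $X_1$. Divide the convex hull of $X_l$ into $2\nu$ equal intervals, and let $X_{l+1}$ consist of the points of $X_l$ in the most populated one. Then $X_{L+1}$ has at least two points. Take $x_0\in X_{L+1}$, and let $x_l$ be a point of $X_l$ farthest from $x_0$. Then
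$$|x_l-x_0|\ge\tfrac12\operatorname{diam}X_l\ge\nu\operatorname{diam}X_{l+1}>0.\qquad\square$$

*Proof of Theorem 4.1.* Suppose that the number of peaks in a band (4.1) is unbounded over systems of order $n$. Let $L=2^{(N+1)^2}+1$.

For each $\nu\geq2$, take a normalized system with sufficiently many peaks of height in $[1,2]$. By Lemma 2.1(iii), we can retain arbitrarily many whose heights are distinct and lie in an interval of length $1/\nu$. Apply Lemma 4.3 to their heights, and then again to the frequencies of the peaks selected. This gives a centre $(\omega_\nu,y_\nu)$ with $y_\nu\in[1,2]$, and $L$ peaks $\omega_\nu+\alpha_{\nu l}$ of heights $y_\nu+\beta_{\nu l}$. They satisfy $\alpha_{\nu l}\ne0$ and $0<|\beta_{\nu l}|\le1/\nu$, and for $l\ne l'$
$$\Big|\log|\alpha_{\nu l}/\alpha_{\nu l'}|\Big|\ge\log\nu,\qquad\Big|\log|\beta_{\nu l}/\beta_{\nu l'}|\Big|\ge\log\nu.\tag{4.2}$$

Along a common subsequence, Lemma 4.1 gives a limit polynomial for each of the $L$ rescalings. There are fewer than $L$ possible supports, so two of the limits, say those indexed by $l$ and $l'$, have the same support.

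Let $a^\nu_{ij}$ be the Taylor coefficients of $f_\nu$ at the centre. If $(i,j)$ and $(i',j')$ belong to the common support, then
$$(a^\nu_{ij}/a^\nu_{i'j'})\,\alpha_{\nu l}^{\,i-i'}\beta_{\nu l}^{\,j-j'}$$
has a finite nonzero limit. The same holds with $l'$ in place of $l$. Dividing one by the other, we find that
$$(i-i')\log|\alpha_{\nu l}/\alpha_{\nu l'}|+(j-j')\log|\beta_{\nu l}/\beta_{\nu l'}|$$
is bounded. By Lemma 4.2, the vectors $(i-i',j-j')$ either span the plane or include a nonzero vector on a coordinate axis. In both cases one of the two logarithms is bounded, which contradicts (4.2).

Thus each band contains at most $B_n<\infty$ peaks. For $\theta<1$, a local maximizer counted by $k_{\theta R}$ is either an endpoint of Ω or a peak with $\lambda-\underline\lambda\ge(1-\theta)R$. These peaks lie in the bands with
$$b=2^{-l}R,\qquad1\le l\le\log_2\frac2{1-\theta}.$$
The upper bound follows, with $C_n=B_n+2$.

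For the lower bound, use Lemma 3.1 with $r=1$, adding decoupled states if $n>3$. By (3.1), $K_n(\theta)\ge m-1$ whenever $1-\theta\le c_0\kappa^{2m}$. Here $c_0$ and κ are absolute constants. Together with $K_n(\theta)\ge1$, this gives the claim. □

**Remark.** The constant $C_n$ grows at least quadratically. In the proof of Lemma 3.1, subtract $\epsilon(t_*+\epsilon^2-t)^{-1}I$ from $M(t)$. The order becomes $2r+1+m$. As $\epsilon\to0$, the $(m+1)r$ local maxima persist and μ remains bounded above, while $\mu(t_*)\to-\infty$. Taking $r=\lfloor n/4\rfloor$ and $m=n-2r-1$ gives $K_n(\theta)\ge(n^2-9)/8$ for $n\ge4$ and every $\theta>0$. By contrast, Lemma 2.1 gives $K_n(0)\le n/2+2$.

## 5. An Explicit Bound at Finite Precision.

A numerical search cannot distinguish two peaks if the dip between them is too shallow. For $0<\delta\le1$, call a family of peaks *δ-resolved* if, between any two consecutive members, λ falls more than $\delta R$ below both. Every subfamily of a δ-resolved family is δ-resolved.

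**Theorem 5.1.** Consider a system of order $n\geq1$ with any numbers of inputs and outputs, and let $0\le\theta\le1$. A δ-resolved family of peaks of height at least $\bar\lambda-\theta R$ has at most
$$n^2\,\log_2\frac{64}{\delta}\;\log_2\frac2{\max(\delta,1-\theta)}$$
members. □

*Proof.* We restrict the inputs to a small subspace and apply Theorem 3.1. Projections that reproduce the largest singular value at selected frequencies are standard in computation [15]. Here the subspace reproduces it approximately throughout a band of heights.

Shift $H$ so that $\underline\lambda=0$, and put $\Lambda=-H_{22}\ge0$. Fix a band (4.1) with $b\le R/2$, and let $q=\lceil\log_4(4/\delta)\rceil$. Define the real subspace
$$\mathcal V=W\oplus\sum_{j=1}^q\operatorname{ran}\big((2b+\Lambda)^{-j}H_{21}\big),\qquad\dim\mathcal V\le2n(q+1).$$
Let $\tilde\lambda(\omega)\le\lambda(\omega)$ be the largest eigenvalue of the compression of $H(\omega)$ to $\mathcal V$.

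Suppose that $y=\lambda(\omega)\in[b,2b]$, with unit eigenvector $\xi=(\xi_1,\xi_2)$. Then $\xi_2=(y+\Lambda)^{-1}H_{21}\xi_1$. The matrix $X=(2b-y)(2b+\Lambda)^{-1}$ satisfies $0\le X\le\frac12I$ and $X(y+\Lambda)\le bI$. Moreover,
$$(y+\Lambda)^{-1}=\sum_{j=1}^{q}(2b-y)^{j-1}(2b+\Lambda)^{-j}+X^q(y+\Lambda)^{-1}.$$
Put $e=(0,X^q\xi_2)$. Then $\xi-e$ lies in the complexification of $\mathcal V$, and $\|\xi-e\|\ge\frac12$. Since $(y-H)\xi=0$,
$$(\xi-e)^*(y-H)(\xi-e)=\xi_2^*X^{2q}(y+\Lambda)\xi_2\le2b\,4^{-q}.$$
Therefore
$$\tilde\lambda(\omega)\ge y-8b\,4^{-q}\ge y-\delta R.$$

Now let $k$ members of the family lie in the band. At each of them, $\tilde\lambda$ is strictly larger than at the adjacent dips. So $\tilde\lambda$ has at least $k-2$ peaks. Up to the shift, $\tilde\lambda$ comes from the system $G$ with its inputs restricted to $\mathcal V$, which has order $n$. Theorem 3.1(i) gives
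$$k\le2+2n(q+1)(n-\tfrac12)\le2n^2(q+1)\le n^2\log_2(64/\delta).$$

If the family has at least two members, all their heights are at least $\max(\delta,1-\theta)R$. They lie in at most $\log_2\big(2/\max(\delta,1-\theta)\big)$ bands with $b=2^{-l}R$, $l\ge1$. The case of one member is trivial. □

**Computational Considerations.**

Suppose that the ε of [1] is kept below $\theta R$ at every iterate, for a fixed $\theta<1$. Then each singular value inequality contributes a number of constraints that is bounded in terms of θ and the order alone. With $\varepsilon=\infty$ this guarantee is lost, already at order three. Theorem 5.1 shows that a bound independent of the number of inputs is recovered, even for $\varepsilon=\infty$, if only a δ-resolved family of peaks is retained. We make no claim about the convergence of an algorithm modified in this way.

## 6. Conclusion.

For $n\ge3$, the order of a system limits the number of its ε-most-active local maximizers when ε is a fixed fraction $\theta<1$ of the range of the squared gain. The worst case grows logarithmically as $\theta\to1$ and is infinite at $\theta=1$, where the number of inputs governs the count.

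Two questions remain open. We have not determined $P(n,m)$ exactly for general $n\ge4$; our bounds differ by a factor close to two for large $n$. We also do not know whether $C_n$ can be taken polynomial in $n$. The remark in section 4 and Theorem 5.1 suggest that its true order may be close to $n^2$.
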